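# Bandit Problems with Infinitely Many Correlated Arms

Claude

*Autonomous unpublished manuscript*

We study $n$ sequential choices among Bernoulli arms indexed by a lattice. Each success probability is uniform on $(0,1)$, but the probabilities are coupled through a stationary Gaussian field with known spectral density $f$. The least expected number of failures, $R_n$, is asymptotic to $\sqrt{2n}$ for independent arms. We find its exact asymptotics for nonnegative correlations with regular, rapid decay, and its order for positive power-law correlations satisfying two spectral bounds. We prove that $R_n=n^{1/2+o(1)}$ whenever $f\ln^+ f$ is integrable, and that on the line no weaker integrability condition suffices. For convex covariances on the line with a monotonicity property we give a necessary and sufficient condition for this square-root law. For some of them $R_n$ is at most a power of $\ln n$.

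*AMS subject classifications.* 62L05, 62C10, 60G15, 60G70.

*Key words and phrases.* Bandit problems, dependent arms, Gaussian fields, sequential screening, long-range dependence.

## 1. Introduction.

A decision maker has infinitely many Bernoulli arms and $n$ trials. Each trial is given to one arm, and the choice may depend on earlier outcomes and on randomization. The success probabilities have a known prior distribution. Write $R_n$ for the infimum, over all strategies, of the expected number of failures.

Berry, Chen, Zame, Heath and Shepp (1997) took the success probabilities to be independent and uniform on $(0,1)$, and placed $R_n$ asymptotically between $\sqrt{2n}$ and $2\sqrt n$. Bonald and Proutière (2013) showed that the smaller value is attained. Wang, Audibert and Munos (2008) and Chan and Hu (2018) treated other priors and other rewards. In all of this work the arms are independent.

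Berry et al. list oil drilling and drug testing among their applications, and they caution that independence can fail in practice. When it fails, a trial also tells us about arms that have never been used, and a promising arm may lead to a better one nearby. We ask how much this is worth, and whether it can overturn the square-root law.

To isolate the effect of dependence we keep the uniform marginals. The arms are the sites $x\in\mathbb Z^d$, and Arm $x$ has success probability

$$p_x=\Phi(X_x).$$

Here $\Phi$ is the standard normal distribution function, and $X$ is a centered stationary Gaussian field with variance 1 and covariance

$$r(x)=\int e^{ix\cdot\omega}f(\omega)\,d\omega .$$

The integral is with respect to the uniform probability on $(-\pi,\pi]^d$. The case $f=1$ is that of Berry et al.

Gaussian priors are standard in Bayesian optimization, where the theory mostly concerns domains that can eventually be covered [Srinivas, Krause, Kakade and Seeger (2010); Grünewälder, Audibert, Opper and Shawe-Taylor (2010)]. The closest work is that of Wüthrich, Schölkopf and Krause (2021), who consider exact evaluations on a domain too large to explore. They give a guarantee valid for every covariance and show that it is tight for independent values. Addario-Berry and Maillard (2018) determine how high an efficient search can climb in a Gaussian field indexed by a tree. We know of no earlier determination of $R_n$ for correlated stationary priors.

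We find two ways of using dependence. The first is *screening*: one failure can rule out a whole neighborhood of arms. For instance, if $d=1$ and $r(x)=\rho^{|x|}$ with $0<\rho<1$, then

$$R_n\sim\sqrt{\frac{2n\ln(1/\rho)}{\ln\ln n}} .$$

For the power laws we consider, screening saves a logarithmic factor whose form changes when the decay exponent equals $d/2$. The second way is *climbing*: moving from a good region to a better part of it, through many scales. Climbing can destroy the square-root law. But no method can do so when

$$\int f\ln^+f<\infty, \tag{1}$$

whatever the signs or the regularity of the correlations. Under (1), even $m$ exact and adaptively chosen observations of $X$ are unlikely to find a value above $(1+\varepsilon)\sqrt{2\ln m}$. Condition (1) is the best possible integrability condition when $d=1$. The classical condition $r(x)\ln x\to0$, under which the maxima of a stationary Gaussian sequence behave like those of an independent one [Berman (1964)], is not enough.

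Several devices are borrowed. Our first strategy adapts the two targets of Bonald and Proutière (2013). Screening in stages goes back to Dorfman (1943); see also Haupt, Castro and Nowak (2011). Our halving strategy is modeled on the greedy descent of Addario-Berry and Maillard (2018). Lemma 3 is a chaining argument in the spirit of Dudley (1967) and Rakhlin, Sridharan and Tewari (2015).

The model has limits. The covariance and the horizon are known, and moving between arms is free. The last assumption matters most for climbing, which uses very distant sites.

Section 2 gives the exact asymptotics of $R_n$ for rapidly decaying nonnegative correlations. Section 3 gives its order for power laws. Section 4 treats general spectral densities and the breakdown of the square-root law.

## 2. Rapidly decaying correlations.

In this section we find a lower bound for $R_n$ and a strategy that attains it. We begin with notation and two lemmas that serve throughout the paper.

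Put $\bar\Phi=1-\Phi$ and $q_x=\bar\Phi(X_x)$. The letters $c$ and $C$ denote positive constants that may depend on the prior and may change from line to line. We let trial $t$, made on Arm $x$, fail when $X_x<\xi_t$, where the $\xi_t$ are independent standard normal variables. Since $f$ is a density, $r(x)\to0$ as $|x|\to\infty$ and $\sup_{x\ne0}r(x)<1$. Hence, for large $z$ and all $y\ne y'$,

$$P(X_y\ge z,\ X_{y'}\ge z)\le P(X_y+X_{y'}\ge 2z)\le\bar\Phi(z)^{1+c}. \tag{2}$$

A *round* is a procedure that makes at least one trial, uses a fixed finite set of arms, and ends almost surely by accepting one arm or none. Let $h_*$ be its expected number of failures and $\pi_*$ its acceptance probability. Let $\mu_*$ be the expectation of $q_y$ for the accepted arm $y$, counting zero if there is none.

**LEMMA 1.** *For any round with $\pi_*>0$, $R_n\le(h_*+n\mu_*)/\pi_*$.*

PROOF. Repeat the round on translates of its set of arms until an arm is accepted, and then stay with that arm. At most $n$ translates are used. As their mutual distances grow, the fields on them converge in law to independent copies. The expected number of failures is a bounded continuous function of these fields, so it converges too. For independent copies, Wald's identity bounds the cost of the rounds by $h_*/\pi_*$, and the accepted arm costs at most $n\mu_*/\pi_*$. □

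The *$m$-run test* uses an arm until it fails or has given $m$ successes, and the arm passes in the second case. For a round consisting of this test alone, $h_*\le1$, $\pi_*=1/(m+1)$ and $\mu_*\le 1/(m+1)^2$. So, for every $f$,

$$R_n\le2\sqrt n+1. \tag{3}$$

A *search* of a field is a sequence of distinct sites $x_1,\dots,x_N$, with $N$ bounded. Each choice, and the decision to stop, depends only on the values at the earlier sites and on randomization independent of the field. Put $S=\{x_1,\dots,x_N\}$. The arms used by a strategy form a search, with the $\xi_t$ counted as randomization. Likewise, a search of a sum of independent fields is a search of each summand.

Extend the search arbitrarily to a fixed length, and let $Z_i$ be the standardized error in predicting $X_{x_i}$ from the earlier values. The $Z_i$ are independent standard normal variables, independent of the randomization. The posterior mean of $X_y$ after $k$ steps is $\sum_{i\le k}c_i(y)Z_i$, where $c_i(y)$ is known before step $i$. Moreover $\sum_{i\le N}c_i(y)^2=v(y\mid S)$, where for a fixed finite set $S$ we write

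$$v(y\mid S)=\operatorname{Var}E(X_y\mid X_x,\ x\in S).$$

**LEMMA 2.** *If a field has spectral density at most $b$, every search satisfies $E\sum_{x\in S}X_x^2\le b\,EN$.*

PROOF. The observed values equal $\Lambda(Z_1,\dots,Z_N)^{\mathsf T}$, where $\Lambda\Lambda^{\mathsf T}$ is the prior covariance matrix on $S$. That matrix has norm at most $b$. So $\sum_SX_x^2\le b\sum_{i\le N}Z_i^2$, and Wald's identity applies. □

It follows that the expected number of $x\in S$ with $X_x\le\sqrt{2b}$ is at least $EN/2$. A strategy whose expected number of failures is $R$ has $R\ge E\sum_Sq_x$. Thus, when $f$ is bounded,

$$E\sum_{x\in S}(1+X_x^2)\le CR. \tag{4}$$

For the rest of the section assume that $r\ge0$ and that $W(\delta)=\#\{x:r(x)\ge\delta\}$ satisfies

$$W(\delta\ln(1/\delta))\sim W(\delta)\qquad\text{as }\delta\to0. \tag{5}$$

This covers nonnegative covariances of finite range, and the exponential, Gaussian and Matérn families. Put

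$$u=\sqrt{\ln n},\qquad W_n=W(1/u),\qquad \zeta=\sqrt{2/(nW_n)} .$$

By (5) and monotonicity, $W$ is slowly varying at 0. Hence $r$ is summable, $f$ is bounded and $W_n=u^{o(1)}$. Also, the solution of $\bar\Phi(z)=\zeta$ is asymptotic to $u$.

**THEOREM 1.** *If $r\ge 0$ and (5) holds, then $R_n\ge(1-o(1))\sqrt{2n/W_n}$.*

PROOF. Fix $0<\varepsilon<1/4$; the constants $C$ will not depend on it. Potter's bound [Bingham, Goldie and Teugels (1987), Theorem 1.5.6] gives, for all large $z$ and all $g>0$,

$$W\Big(\frac g{2z}\Big)\le(1+\varepsilon)W(1/z)\max\{1,(2/g)^\varepsilon\}\le(1+\varepsilon)W(1/z)(1+5\varepsilon g^{-1/4}). \tag{6}$$

Consider a strategy with expected number of failures $R$. Let $T_y$ be the number of trials on Arm $y$, and $F$ the number of arms that fail at least once. For each such arm $x$, let $g_x$ be the least margin $\xi_t-X_x$ among its failures.

Given $\xi_t>a$, the density of $\xi_t-a$ is at most $C(1+|a|)$. So the conditional mean of $(\xi_t-a)^{-1/2}/(1+a^2)$ is at most $C$. Summing over failures shows that $E\sum_xg_x^{-1/2}/(1+X_x^2)\le CR$. Since

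$$g_x^{-1/4}\le(1+X_x^2)+g_x^{-1/2}/(1+X_x^2),$$

it follows from (4) that

$$E\sum_xg_x^{-1/4}\le CR. \tag{7}$$

Now fix $y$ and $z>0$. The field $\tilde X_x=X_x+(z-X_y)r(x-y)$ has the conditional law of $X$ given $X_y=z$, and it is independent of $X_y$. Run the strategy on $X$ and on $\tilde X$ with the same $\xi_t$ and the same randomization.

On the event $|X_y|\le z$ we have $0\le\tilde X_x-X_x\le2zr(x-y)$. The two runs can then first differ only through a failure under $X$ that becomes a success under $\tilde X$. This requires $r(x-y)\ge g_x/(2z)$ for some $x$. Therefore

$$P(|X_y|\le z)\,E(T_y\mid X_y=z)\le ET_y+nP\{r(x-y)\ge g_x/(2z)\text{ for some }x\}.$$

Sum over $y$, and use $\sum_y T_y=n$, (6) and (7). For all large $z$,

$$\sum_yE(T_y\mid X_y=z)\le(1+\varepsilon)^2\,nW(1/z)\,(1+EF+C\varepsilon R).$$

Slow variation gives $\int(\zeta-\bar\Phi(z))^+W(1/z)\,d\Phi(z)\sim W_n\zeta^2/2=1/n$. So, for large $n$,

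$$E\sum_yT_y(\zeta-q_y)^+\le(1+\varepsilon)^3(1+EF+C\varepsilon R). \tag{8}$$

By (4), the expected number of arms used that have $X_y>\varepsilon^{-1/2}$ is at most $C\varepsilon R$. For large $n$, all other arms have $q_y-\zeta\ge(1-\varepsilon)q_y$, and their expected number of failures is at least $EF-C\varepsilon R$. Hence

$$E\sum_yT_y(q_y-\zeta)^+\ge(1-\varepsilon)(EF-C\varepsilon R). \tag{9}$$

Finally, $R=n\zeta+E\sum_y T_y(q_y-\zeta)$ and $EF\le R$. By (8) and (9), $R\ge n\zeta-C\varepsilon R-C$. Since $n\zeta=\sqrt{2n/W_n}$ and $\varepsilon$ is arbitrary, the theorem follows. □

The *screening strategy* repeats the following round. Put

$$D=\{y:r(y)\ge(\ln u)/u\},\qquad \ell=\lceil u^3\rceil,\qquad k=\lceil u\rceil,\qquad m=\lceil k/\zeta\rceil .$$

Apply the $\ell$-run test to Arm 0, and end the round if it does not pass. Otherwise take the arms of $D$ in turn, using each for $m$ new trials or until it has $k$ failures. Accept the first that completes $m$ trials with fewer than $k$ failures.

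**THEOREM 2.** *If $r\ge0$ and (5) holds, then $R_n\le(1+o(1))\sqrt{2n/W_n}$.*

PROOF. By (5), $|D|\sim W_n$. Therefore $h_*\le1+k|D|/(\ell+1)=1+o(1)$.

Imagine that all the tests are carried out. Under the uniform marginal, the number of failures in $m$ trials is uniform on $\{0,\dots,m\}$, and the posterior mean of $q_y$ after $j$ failures is $(j+1)/(m+2)$. So

$$\mu_*\le|D|\sum_{j<k}\frac{j+1}{(m+1)(m+2)}\sim\frac{W_n\zeta^2}2 .$$

Fix $0<\varepsilon<1$ and let $\bar\Phi(z)=(1-\varepsilon)\zeta$, so that $z\sim u$. Let $y\in D$, and condition on $X_y=z'\ge z$. By Chebyshev's inequality, Arm $y$ passes its test with probability $1-o(1)$, uniformly in $z'$. Each trial on Arm 0 fails with probability

$$\bar\Phi\Big(z'r(y)/\sqrt{2-r(y)^2}\Big)\le\bar\Phi((\ln u)/3)=o(1/\ell).$$

So Arm 0 also passes with probability $1-o(1)$. Bonferroni's inequality and (2) now give $\pi_*\ge(1-\varepsilon-o(1))W_n\zeta$. As $\varepsilon$ is arbitrary, Lemma 1 yields

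$$R_n\le(1+o(1))\Big(\frac1{W_n\zeta}+\frac{n\zeta}2\Big)=(1+o(1))\sqrt{2n/W_n}.\qquad\square$$

**COROLLARY 1.** *If $r\ge0$ and (5) holds, then*

$$R_n\sim\sqrt{\frac{2n}{\#\{x:r(x)\ge(\ln n)^{-1/2}\}}}.$$

REMARK. Independent arms have $W_n=1$, which recovers $\sqrt{2n}$. If $d=1$ and $r(x)=\rho^{|x|}$, then $W_n\sim\ln\ln n/\ln(1/\rho)$, which gives the formula in Section 1.

## 3. Power-law correlations.

In this section a single trial says little about distant arms, but many trials can be pooled. We assume that, for some $\alpha>0$,

$$r(x)\asymp(1+|x|)^{-\alpha}, \tag{10}$$

where $\asymp$ means that the ratio lies between two positive constants. For the lower bound we also assume that

$$f\ge c,\qquad\text{and}\qquad f(\omega)\le C|\omega|^{\alpha-d}\ \text{ if }\alpha\le d/2. \tag{11}$$

The role of $W_n$ is now played by

$$W_n=\begin{cases}(\ln n)^{d/(2\alpha)},&\alpha>d/2,\\ \ln n\,\ln\ln n,&\alpha=d/2,\\ (\ln n)^{d/\alpha-1},&\alpha<d/2.\end{cases}$$

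The next lemma needs neither (10) nor (11). It bounds what any search can find in terms of a property of fixed designs.

**LEMMA 3.** *Let $X$ have variance 1. Suppose that, for every finite set $S$ and $0<t\le1$,*

$$\#\{y:v(y\mid S)\ge t\}\le|S|\,V(t),\qquad V(t/4)\le AV(t).$$

*Then, for every search and every $u\ge2$,*

$$E\,\#\{y\in S:X_y>u\}\le2e^6A^2\,V(u^{-2})\,\bar\Phi(u)\,EN.$$

PROOF. Interpolate the partial sums of the $Z_i$ by independent Brownian bridges, obtaining a Brownian motion. For each $y$, the posterior mean of $X_y$, stopped at $N$, then extends to a continuous martingale with total quadratic variation $v(y\mid S)$.

By the Dambis–Dubins–Schwarz theorem [Revuz and Yor (1999), Chapter V], this martingale is a Brownian motion $B_y$ run up to time $v(y\mid S)$. That time is a stopping time of a filtration in which $B_y$ is a Brownian motion. If $y\in S$, then $v(y\mid S)=1$ and $X_y=B_y(1)$.

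Put $t_j=4^{-j}u^{-2}$ and $E_{y,j}=\{v(y\mid S)\ge t_j\}$. Let $\theta=\Phi'(u)/\bar\Phi(u)$, so that $\theta\le2u$. For every real $s$, log-concavity of $\bar\Phi$ gives

$$\bar\Phi\big((u-s)/\sqrt{1-t_0}\big)\le2\bar\Phi(u-s)\le2\bar\Phi(u)e^{\theta s}.$$

Conditioning at time $t_0$, we obtain

$$P(y\in S,\ X_y>u)\le2\bar\Phi(u)\,E\big[e^{\theta B_y(t_0)};E_{y,0}\big].$$

Write $B_y(t_0)=\sum_{j\ge1}\Delta_{y,j}$, where $\Delta_{y,j}=B_y(t_{j-1})-B_y(t_j)$. This increment has variance $3t_j$ and is independent of $E_{y,j}$, which contains $E_{y,0}$. Apply Hölder's inequality with exponents $2^j$, jointly to the sum over $y$ and the expectation:

$$\sum_yE\big[e^{\theta B_y(t_0)};E_{y,0}\big]\le\prod_{j\ge1}\Big(\sum_yE\big[e^{2^j\theta\Delta_{y,j}};E_{y,j}\big]\Big)^{2^{-j}}\le\prod_{j\ge1}\big(e^6A^jV(t_0)EN\big)^{2^{-j}}.$$

The last product equals $e^6A^2V(t_0)EN$. □

**THEOREM 3.** *Under (10) and (11), $R_n\ge c\sqrt{n/W_n}$ for large $n$.*

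PROOF. Since $f\ge c$, the covariance matrix on any $S$ has all its eigenvalues at least $c$. So the projection of a variable $Y$ on the span of $\{X_x:x\in S\}$ has variance at most $C\sum_{x\in S}\operatorname{Cov}(X_x,Y)^2$.

If $\alpha>d/2$, take $Y=X_y$. The indicator of $v(y\mid S)\ge t$ is at most $\sum_{x\in S}\min\{1,Cr(x-y)^2/t\}$. Summing over $y$, we may take $V(t)=Ct^{-d/(2\alpha)}$.

If $\alpha\le d/2$, write $X=X'+X''$, where $X''$ carries the frequencies $|\omega|\le\omega_0=ct^{1/\alpha}$. With $c$ small, (11) gives $\operatorname{Var}X''_y\le t/4$. So $v(y\mid S)\ge t$ forces the projection of $X'_y$ to have variance at least $t/4$. By Parseval's identity, the sum of these variances over $y$ is at most $C|S|\int_{|\omega|>\omega_0}f^2$. We may therefore take $V(t)=Ct^{1-d/\alpha}$ if $\alpha<d/2$, and $V(t)=Ct^{-1}\ln(2/t)$ if $\alpha=d/2$.

Consider a strategy with expected number of failures $R$. By Lemma 3 at a large fixed level $u_0$, the expected number of arms used that have $X_y\le u_0$ is at least $EN/2$. Hence $EN\le CR$.

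Now choose $u$ with $\bar\Phi(u)=\zeta:=(nW_n)^{-1/2}$. Then $u\sim\sqrt{\ln n}$ and $V(u^{-2})\asymp W_n$. By Lemma 3, the probability of ever using an arm with $q_y<\zeta$ is at most $CW_n\zeta R$. If this probability exceeds $1/2$, then $R\ge c/(W_n\zeta)$. Otherwise $R\ge n\zeta/2$. Both bounds have order $\sqrt{n/W_n}$. □

We now define the round of a *multiscale screening strategy*. Put $m=\lceil\sqrt{nW_n}\rceil$, and define $u$ by $\bar\Phi(u)=1/m$. Let $\kappa=\min\{1,\alpha\}$ and $J=1+\lceil(2/\kappa)\log_2\ln u\rceil$. Let $a$ be a large fixed power of two. Choose sides $L_j$ and spacings $s_j$ as follows, rounding each down to a power of two.

| Case | Sides | Spacings |
|---|---|---|
| $\alpha>d/2$ | $L_j=u^{1/\alpha}$ | $s_j=L_j/(a2^j)$ |
| $\alpha=d/2$ | $L_0=u^{3/d}$, $\ \log_2(L_j/L_{j+1})=\lceil2^{-j}(\log_2u)/(4d)\rceil$ | $s_j=(u^2\ln u/(a4^j))^{1/d}$ |
| $\alpha<d/2$ | $L_j=u^{2/\alpha}/(a2^j)$ | $s_j=L_j^{1-\alpha/d}$ |

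At stage 0 the cube $[0,L_0)^d$ is alive. At stage $j<J$, take each live cube $Q$, of side $L_j$, and make one trial at every site of $\Gamma=Q\cap s_j\mathbb Z^d$. Record $Y_x=1$ for a success and $Y_x=-1$ for a failure. Partition $Q$ into cubes $Q'$ of side $L_{j+1}$, and for each of them put

$$w(x)=\min\{1,\ u(L_{j+1}+\operatorname{dist}(x,Q'))^{-\alpha}\},\qquad \|w\|^2=\sum_{x\in\Gamma}w(x)^2 .$$

The cube $Q'$ is alive at stage $j+1$ if $\sum_\Gamma w(x)Y_x\ge c_0\|w\|^2$, where $c_0$ is a constant fixed below. Finally, apply the $m$-run test to the arms in the cubes alive at stage $J$, and accept the first that passes.

**THEOREM 4.** *Under (10), $R_n\le C\sqrt{n/W_n}$ for large $n$.*

PROOF. Note that $2^J$ is at most a power of $\ln u$, and that $1\le s_j\le L_{j+1}$ for large $n$. We claim that, for large $n$ and with constants not depending on $a$,

$$\max_{x\in\Gamma}\sum_{x'\in\Gamma}r(x-x')\le C,\qquad \|w\|^2\ge c(a2^j)^\kappa,\qquad s_j^{-d}\le C(a2^j)^{2d}/W_n. \tag{12}$$

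The third bound is read from the table. If $\alpha>d/2$, the grid $\Gamma$ has $(a2^j)^d$ points, their mutual distances exceed a power of $u$, and $w\asymp1$. This gives the first two bounds.

If $\alpha\le d/2$, the sum in the first bound is at most $1+Cs_j^{-d}L_j^{d-\alpha}\le C$. When $\alpha<d/2$ we have $|\Gamma|\asymp L_j^\alpha$ and $w\asymp uL_j^{-\alpha}$, so $\|w\|^2\asymp(a2^j)^\alpha$. When $\alpha=d/2$ we have $L_J\ge u^{2.4/d}$, so the minimum defining $w$ equals its second term. Each of the $\log_2(L_j/L_{j+1})$ dyadic shells around $Q'$ in $Q$ then contributes at least $cu^2s_j^{-d}$ to $\|w\|^2$, for a total of at least $ca2^j$. This proves (12).

Imagine that every cube is tested, alive or not, and write $H=\sum_\Gamma w(x)Y_x$. Under the prior, $EH=0$. Given $X_y=z\ge u$ for some $y\in Q'$,

$$EY_x=2\Phi\Big(\frac{zr(x-y)}{\sqrt{2-r(x-y)^2}}\Big)-1\ge c\min\{1,ur(x-y)\}\ge2c_0w(x),$$

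where the last inequality fixes $c_0$, independently of $a$. So in this case $EH\ge2c_0\|w\|^2$.

Under either law, the covariance matrix of $X$ on $\Gamma$ has norm at most $C$, by (12). Hence $E(H\mid X)$ is a $C\|w\|$-Lipschitz function of a standard Gaussian vector. An $L$-Lipschitz function of such a vector is at distance $s$ or more from its mean with probability at most $2e^{-s^2/(2L^2)}$ [Boucheron, Lugosi and Massart (2013), Theorem 5.6]. Combining this with Hoeffding's inequality given $X$, we get

$$P(|H-EH|\ge c_0\|w\|^2)\le\varepsilon_j:=4\exp\{-c(a2^j)^\kappa\}.$$

Fix $a$ so that $\sum_j\varepsilon_j\le1/2$.

Under the prior, a given cube is alive at stage $j$ with probability at most $\varepsilon_{j-1}$, where $\varepsilon_{-1}=1$. Also $\varepsilon_{J-1}\le4e^{-c(\ln u)^2}=o(1/W_n)$. Therefore

$$h_*\le L_0^d\Big(\sum_{j<J}\varepsilon_{j-1}s_j^{-d}+\varepsilon_{J-1}\Big)\le CL_0^d/W_n .$$

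Given $X_y\ge u$, Arm $y$ survives all stages with probability at least $1/2$. It then passes the run test with probability at least $1/4$. Bonferroni's inequality and (2) give $\pi_*\ge L_0^d/(10m)$. Finally, $\mu_*\le L_0^d/m^2$. By Lemma 1, $R_n\le C(m/W_n+n/m)$. □

**COROLLARY 2.** *Under (10) and (11), $R_n\asymp\sqrt{n/W_n}$.*

REMARK. These assumptions hold for fractional Gaussian noise with Hurst index above $1/2$, where the transition occurs at index $3/4$. They also hold for the normalized lattice free field in $d\ge3$, with $\alpha=d-2$. There $R_n\asymp\sqrt n/\ln n$ for $d=3$, and $R_n\asymp\sqrt{n/(\ln n\ln\ln n)}$ for $d=4$.

## 4. Arbitrary spectral densities.

In this section we ask when the exponent $1/2$ survives. The first theorem makes no assumption about the signs of the correlations or their rate of decay.

**THEOREM 5.** *Suppose that (1) holds. More generally, suppose that $f=\sum_{k\ge0}f_k$, where the $f_k$ are spectral densities with $f_k\le\exp(2^k)$, and the numbers $v_k=\int f_k$ satisfy*

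$$\sum_{k\le K}\sqrt{2^kv_k}=o(\sqrt K). \tag{13}$$

*(a) For each $\varepsilon>0$, the probability that a search of at most $m$ sites finds a value above $(1+\varepsilon)\sqrt{2\ln m}$ tends to zero as $m\to\infty$, uniformly over searches.*

*(b) $R_n=n^{1/2+o(1)}$.*

PROOF. Under (1), take $f_0=f1\{f\le e\}$ and $f_k=f1\{2^{k-1}<\ln f\le2^k\}$ for $k\ge1$. Then $\sum 2^kv_k<\infty$, and (13) follows by applying the Cauchy–Schwarz inequality to the tail of the series. So assume (13). It implies $v_k\le C(k+1)2^{-k}$.

Consider first a field $Y$ with variance $\sigma^2>0$ and spectral density at most $b$. Any Gaussian variable $Z$ of variance 1 in its linear span satisfies $\sum_y\operatorname{Cov}(Y_y,Z)^2\le b$. Summing over an orthonormal basis shows that the field $Y/\sigma$ has $\sum_yv(y\mid S)\le b|S|/\sigma^2$. Lemma 3 thus applies with $V(t)=b/(\sigma^2t)$ and $A=4$. For every search and $z\ge2$,

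$$P\Big(\max_SY>\sigma z\Big)\le C\,(b/\sigma^2)\,z^2\,\bar\Phi(z)\,EN, \tag{14}$$

with an absolute constant $C$.

Write $X=\sum X^{(k)}$, with independent summands having densities $f_k$. Put $X'=\sum_{k\le k_0}X^{(k)}$ and $X''=X-X'$. We claim that, given $0<\varepsilon<1$, we can choose $k_0$ so that, for large $m$, every search of at most $m$ sites satisfies

$$P\Big(\max_SX''>\varepsilon\sqrt{\ln m}\Big)\le C/m. \tag{15}$$

Let $K=\lceil4\log_2m\rceil$. The field $\sum_{k>K}X^{(k)}$ has variance at most $Cm^{-3}$. By the Cauchy–Schwarz inequality, the square of each of its values on $S$ is at most $Cm^{-3}\sum_{i\le m}Z_i^2$, where the $Z_i$ are its own standardized prediction errors. So its maximum on $S$ exceeds 1 with probability at most $Cm^{-2}$.

For each $k_0<k\le K$ with $v_k>0$, apply (14) to $X^{(k)}$ with

$$z_k^2=4\{3\ln m+2^k+\ln(1/v_k)\}.$$

Since $z^2\bar\Phi(z)\le Ce^{-z^2/4}$, the maximum of $X^{(k)}$ on $S$ exceeds $\sqrt{v_k}\,z_k$ with probability at most $Cm^{-2}$. The sum of these thresholds is at most

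$$4\sqrt{\ln m}\sum_{k>k_0}\sqrt{v_k}+2\sum_{k\le K}\sqrt{2^kv_k}+2\sum_k\sqrt{v_k\ln(1/v_k)}.$$

The first term is below $(\varepsilon/2)\sqrt{\ln m}$ if $k_0$ is large. The second is $o(\sqrt{\ln m})$ by (13), and the third is finite. This proves (15).

The density of $X'$ is bounded by a constant $b$. Applying (14) to $X'$ with $z=(1+\varepsilon)\sqrt{2\ln m}$, and combining it with (15), proves (a), since $\varepsilon$ is arbitrary.

For (b), the upper bound is (3). For the lower bound, consider a strategy with $R\le2\sqrt n+2$, and put $u=\sqrt{\ln n}$. By Lemma 2 for $X'$, and by (15) with $m=n$,

$$R\ge E\sum_Sq_x\ge\bar\Phi(\sqrt{2b}+\varepsilon u)\,(EN/2-C).$$

Hence $EN\le n^{1/2+\varepsilon^2}$ for large $n$. By (14), $P(\max_SX'>(1+\varepsilon)u)\to0$. So, with probability tending to 1, every arm used has $X_x\le(1+2\varepsilon)u$. It follows that

$$R\ge\tfrac12\, n\,\bar\Phi((1+2\varepsilon)u)=n^{1-(1+2\varepsilon)^2/2+o(1)}.$$

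Let $\varepsilon$ tend to zero. □

We turn to the converse. For the rest of the paper $d=1$, and $r$ is convex on the nonnegative integers. Such covariances have Pólya's form

$$r(x)=\sum_{\lambda\ge1}\nu_\lambda(1-|x|/\lambda)^+,\qquad\nu_\lambda=\lambda\{r(\lambda-1)-2r(\lambda)+r(\lambda+1)\}\ge0,\qquad\sum_\lambda\nu_\lambda=1 .$$

Thus $X$ is a sum of independent *layers*. Layer $\lambda$ is $\sqrt{\nu_\lambda/\lambda}$ times a moving sum of $\lambda$ independent standard normal variables, and its spectral density is at most $\lambda\nu_\lambda$. Put

$$\sigma_j^2=\sum_{2^{j-1}<\lambda\le2^j}\nu_\lambda,\qquad G(J)=\sum_{\sqrt J<j\le J}\sigma_j .$$

The variances $\sigma_j^2$ sum to 1, but the standard deviations need not be summable. The next strategy collects a fixed fraction of each standard deviation.

The round of the *halving strategy* depends on integers $J$ and $m$. Put $j_0=\lfloor\sqrt J\rfloor$ and $I_J=\{1,\dots,2^{J+3}\}$. For $j=J,\dots,j_0+1$, proceed as follows.

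1. Draw $J^{16}$ sites independently and uniformly from each half of $I_j$.
2. Use each drawn arm until it has $k=J^{52}$ new failures. If it gives $s$ successes meanwhile, estimate $X_x$ by $\Phi^{-1}(s/(s+k))$, or by 0 if $s=0$.
3. Let $\hat D_j$ be half the difference, left minus right, of the two mean estimates. Draw $U_j$ uniformly from $[-1/J,1/J]$. Let $I_{j-1}$ be the left half of $I_j$ if $\hat D_j+U_j>0$, and the right half otherwise.

Finally, draw $y$ uniformly from $I_{j_0}$, and accept it if it passes the $m$-run test. We have not tried to make the exponents small.

**THEOREM 6.** *Let $d=1$, let $r$ be convex, and fix $\lambda_0$ with $v=\nu_1+\dots+\nu_{\lambda_0}>0$. For all sufficiently large $J$, all $0\le t\le J^{1/5}$ and all $n\ge3$,*

$$R_n\le\frac{J^{72}}{\bar\Phi(t)}+n\ln n\ \bar\Phi\Big(\frac{G(J)}{11}-3+t\sqrt v\Big).$$

PROOF. Write $X=X^{\rm f}+X^{\rm c}$, where $X^{\rm f}$ consists of the layers $\lambda\le\lambda_0$. Define ideal intervals $I_j^*$ by the rule above, with the same $U_j$, but with $\hat D_j$ replaced by $D_j$. Here $D_j$ is half the difference of the exact averages of $X^{\rm c}$ over the halves of $I^*_j$. The ideal intervals are independent of $X^{\rm f}$.

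We first show that they climb. Given the earlier $D_i$ and $U_i$, the variable $D_j$ is normal. Its variance is the least variance of $D_j-\sum_{i>j}a_iD_i$ over all coefficients, with the intervals held fixed. Any such combination has the form $\sum_x\psi(x)X^{\rm c}_x$, where $\psi$ is constant on each half of $I_j^*$ and the two constants differ by $2^{-j-2}$. So $|\psi|\ge2^{-j-3}$ on one of the halves.

For $2^{j-1}<\lambda\le2^j$, that half contains at least $3\cdot2^j$ windows of length $\lambda$. Each contributes at least $\nu_\lambda\lambda\,4^{-j-3}$ to the variance. The conditional variance of $D_j$ is therefore at least $\sigma_j^2/64$, and $E|D_j|\ge\sigma_j/11$.

At step $j$ the average of $X^{\rm c}$ increases by at least $|D_j|-2/J$. Hence, for $y$ uniform in $I^*_{j_0}$,

$$EX^{\rm c}_y\ge G(J)/11-2,\qquad E(X^{\rm c}_y)^2\le E\max_{x\in I_J}(X_x^{\rm c})^2\le CJ.$$

Put $g=G(J)/11-3$ and $H=\{y\in I^*_{j_0}:X^{\rm c}_y\ge g\}$. Cantelli's inequality gives

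$$E|H|/|I^*_{j_0}|\ge c/J. \tag{16}$$

Next we show that the actual and ideal intervals agree, except with probability $O(J^{-2})$. It suffices to analyze sampling carried out along the ideal intervals.

Fix a possible value $I$ of $I_j^*$ and a site $x\in I$. The event $I_j^*=I$ says that every earlier comparison favored the half containing $x$. The covariance of $X^{\rm c}$ is nonincreasing in distance. By reflection about the midpoint, $X_x$ is nonnegatively correlated with each earlier $D_i$, when $D_i$ is signed in favor of the half containing $x$. So, given the $U_i$ and the Gaussian variables orthogonal to $X_x$, the event $I_j^*=I$ is increasing in $X_x$. It follows that $p_x$ at each drawn site is stochastically at least as large as a uniform variable.

At most $2J^{17}$ sites are drawn. Outside an event of probability $O(J^{-2})$, all of the following hold.

- Every $|D_j+U_j|$ exceeds $J^{-4}$, because $U_j$ has density $J/2$.
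- We have $|X_x|\le J$ throughout $I_J$. Each sample mean of $X$ is within $J^{-5}$ of the corresponding exact average, by Chebyshev's inequality.
- Each exact average of $X^{\rm f}$ is at most $J^{-5}$ in absolute value, because its variance is at most $2\lambda_02^{-\sqrt J}$.
- Every drawn site has $p_x\ge J^{-20}$, by the preceding paragraph.
- At every drawn site, $s/k$ estimates $p_x/q_x$ with relative error at most $J^{-6}$. This follows from Chebyshev's inequality, because the relative variance is $1/(kp_x)\le J^{-32}$.

The derivative of $\ln(\Phi/\bar\Phi)$ is bounded below by a positive constant. So each $X_x$ is estimated within $CJ^{-6}$, and $|\hat D_j-D_j|\le CJ^{-5}<J^{-4}$. All the decisions therefore agree.

Now let $H'=\{y\in H:X^{\rm f}_y\ge t\sqrt v\}$. Given $X^{\rm c}$ and the $U_j$, the count $|H'|$ has mean $\bar\Phi(t)|H|$ and variance at most $2\lambda_0|I^*_{j_0}|$. By (16), the site finally drawn lies in $H'$ with probability at least

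$$\bar\Phi(t)\,(c/J-CJ^{-2})-C2^{-\sqrt J/2}\ge c\,\bar\Phi(t)/J .$$

Take $m=\lceil1/\bar\Phi(g+t\sqrt v)\rceil$. An arm in $H'$ passes the run test with probability at least $c$, so $\pi_*\ge c\bar\Phi(t)/J$. An arm with $q_y>(\ln n)/m$ passes with probability at most $1/n$, so $\mu_*\le\pi_*(\ln n)/m+1/n$. Since $h_*\le2J^{69}+1$, Lemma 1 completes the proof. □

**COROLLARY 3.** *Let $d=1$ and let $r$ be convex.*

*(a) If $\limsup G(J)/\sqrt{\ln J}>0$, then $\liminf\ln R_n/\ln n<1/2$. If the upper limit is infinite, then $\liminf\ln R_n/\ln n=0$.*

*(b) Suppose that $\sigma_j\le C\sigma_i$ whenever $j\ge i$ and $i$ is large. Then $R_n=n^{1/2+o(1)}$ if and only if $G(J)=o(\sqrt{\ln J})$.*

PROOF. Suppose that $G(J)\ge11b\sqrt{\ln J}$ for some $b>0$ and infinitely many $J$. For these $J$ and a small $\eta>0$, put $n=\lceil J^{1/\eta}\rceil$ and $t^2=(1-146\eta)\ln n$. The two terms in Theorem 6 are at most $n^{1/2-\eta+o(1)}$ and $n^{1-\tau^2/2+o(1)}$, where

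$$\tau=b\sqrt\eta+\sqrt{v(1-146\eta)}.$$

Choosing $\eta$ small, and then $v$ close to 1, makes $\tau>1$. If $b$ can be arbitrarily large, take instead $t=0$ and $b=2/\sqrt\eta$. Then $R_n\le n^{72\eta+o(1)}$ along these $n$, for any $\eta>0$. This proves (a), and with it the necessity in (b).

For sufficiency, let $f_k$ be the density of the layers counted in the $\sigma_j^2$ with $2^{k-1}<j\le2^k$, and let $f_0$ collect $j\le1$. Then $f_k\le\exp(2^k)$. For large $k$, the assumption on the $\sigma_j$ gives

$$\sqrt{2^kv_k}\le C\sum_{2^{k-2}<j\le2^{k-1}}\sigma_j .$$

Summing the bound $G(J)=o(\sqrt{\ln J})$ over $J,J^{1/2},J^{1/4},\dots$ shows that $\sum_{j\le J}\sigma_j=o(\sqrt{\ln J})$. So (13) holds and Theorem 5 applies. □

For example, suppose that $\sigma_j^2\asymp j^{-1-\beta}(\ln j)^{-\gamma}$, with $\beta>0$ and $\gamma\ge0$. Then, for large $x$,

$$r(x)\asymp(\ln x)^{-\beta}(\ln\ln x)^{-\gamma}.$$

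By Corollary 3, the square-root law holds exactly when $\beta>1$, or when $\beta=1$ and $\gamma>1$. For $\beta=1$ and $0<\gamma\le1$, Berman's condition holds but the law fails. For $\beta<1$, Theorem 6 with $t=0$ and $J=\lceil(\ln n)^{2/(1-\beta)}\rceil$ bounds $R_n$ by a power of $\ln n$.

Our last result shows that (1) cannot be relaxed.

**COROLLARY 4.** *Let $\psi$ be nonnegative and nondecreasing on $[0,\infty)$, with $\psi(s)=o(\ln s)$ as $s\to\infty$. There is a prior on $\mathbb Z$ with $\int f\psi(f)<\infty$ and $\liminf\ln R_n/\ln n=0$.*

PROOF. Choose $J_1<J_2<\cdots$ with $\sqrt{J_{i+1}}>J_i$, and so large that $\psi(4^j)\le2^{-i}j$ for $j>\sqrt{J_i}$. Put

$$\nu_{2^j}=\sigma_j^2=\frac{i}{j^2\ln J_i}\qquad\text{for }\sqrt{J_i}<j\le J_i .$$

If the $J_i$ are large enough, these masses sum to less than 1. Give the remainder to $\nu_1$. Then $G(J_i)/\sqrt{\ln J_i}\sim\sqrt i/2$, so Corollary 3(a) applies.

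The density $\tilde f_j$ of layer $2^j$ is at most $2^j\sigma_j^2$. Where $f>4^j$, we have $\psi(f)\le C\sqrt f\le C2^{-j}f$. Splitting the integral at $f=4^j$ gives $\int\tilde f_j\psi(f)\le\sigma_j^2\{\psi(4^j)+C\}$. Summing over $j$,

$$\int f\psi(f)\le C+C\sum_i i2^{-i}<\infty.\qquad\square$$

REMARK. We have not found the leading constant in Corollary 2, or the exponent of $R_n$ in the borderline case $\beta=\gamma=1$. Priors with a singular spectral component are not covered.
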